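# A Cauchy-sequence proof of convergence for regularized mixed variational inequalities with non-monotone perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Thuy's theorem that the regularized solutions of a solvable monotone mixed variational inequality converge strongly to the minimal norm solution under non-monotone perturbations. As in that theorem, the duality mapping is uniformly monotone of power type, the data errors obey a growth bound, and the error level tends to zero faster than the regularization parameter. The proof rests on one inequality and on the completeness of the space. It uses neither weak compactness nor the S-property. Under inverse-strong monotonicity, a tangential cone condition and a source condition, the same inequality gives convergence rates for a priori parameter choices, and for the generalized discrepancy principle provided the discrepancy stays bounded.

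**Keywords:** mixed variational inequality, non-monotone perturbations, regularization, strong convergence, convergence rate

## 1 Introduction

Mixed variational inequalities form a common framework for monotone operator equations and nonsmooth convex minimization (see [1]). Let $X$ be a real Banach space with dual $X^*$, let $A:X\to X^*$ be monotone and hemicontinuous, let $\varphi:X\to\mathbb R$ be convex and lower semicontinuous, and let $f\in X^*$. The problem is to find $z\in X$ with

$$\langle Az-f,\,y-z\rangle+\varphi(y)-\varphi(z)\ge 0,\quad \forall y\in X. \tag{1}$$

Its solution set $S_0$ is assumed to be non-empty throughout.

Problem (1) is generally unstable under changes of the data. Its regularization with monotone approximations of $A$ was studied by Liskovets [2] and by Buong and Thuy [3]. To admit approximations $A_h$ that are not monotone, Thuy [4] takes as regularized solution any $x=x_\alpha^\tau\in X$ satisfying

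$$\langle A_hx+\alpha U^s(x-x_*)-f_\delta,\,y-x\rangle+\varphi_\varepsilon(y)-\varphi_\varepsilon(x)\ge-\mu g(\|x\|)\|y-x\|,\quad\forall y\in X. \tag{2}$$

Here $\alpha>0$, $\tau=(h,\delta,\varepsilon)$, $\mu\ge h$, the point $x_*\in X$ is fixed, and $U^s$ is the generalized duality mapping. The approximate data satisfy:

**(C1)** $\|f_\delta-f\|\le\delta$;

**(C2)** $\|A_hx-Ax\|\le h\,g(\|x\|)$ for all $x\in X$;

**(C3)** $|\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon\, d(\|x\|)$ for all $x\in X$.

The functions $g$ and $d$ are fixed, and $0\le g(t),d(t)\le M(1+t^{s-1})$ for some constant $M$. We call $\eta=\mu+\delta+\varepsilon$ the error level.

The main theorem of [4], Theorem 2.1 there, says that $x_\alpha^\tau$ converges strongly to the point of $S_0$ nearest to $x_*$ when $\alpha\to0$ and $\eta/\alpha\to0$. Its hypotheses include those above and condition (3) below. It also assumes that $X$ is reflexive, that $X$ and $X^*$ are strictly convex, that $A$ is bounded and has the S-property, and that $\varphi_\varepsilon$ is convex and Lipschitz. The proof extracts a weakly convergent subsequence, makes the convergence strong by the S-property, passes to the limit by demicontinuity, and identifies the limit by a variational argument on $S_0$.

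A shorter route is the standard one going back to Browder [5]; see [6], and [7] for a recent instance. It can do without the S-property, but it still passes through the weak topology. It needs weak compactness, weak lower semicontinuity, the uniqueness of the minimal norm solution, and a step from weak to strong convergence.

Our proof needs none of these four ingredients. We compare two regularized solutions with each other and find that they are close whenever their distances from $x_*$ are close. A bounded sequence of real numbers then supplies the only compactness required. The existence and uniqueness of the minimal norm solution come out of the argument.

The closest earlier arguments are those of Halpern [8] and of Crandall and Pazy [9], for exact data in Hilbert space. They obtain a Cauchy sequence from the monotone behaviour of the norms along the regularization path. Our inequality (8) is a perturbed Banach space form of the inequality behind their proofs. The norms need not be monotone under perturbations, and the proof below does not require it. We also use a standard uniform convexity inequality (see [10]) and Minty's device [11], and we prove both where they occur.

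Section 2 contains the convergence proof, followed by its consequences for parameter choice and convergence rates. We first fix the terminology.

**Definition 1.1.** An operator $A:X\to X^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge m_A\|Ax-Ay\|^2$ for some $m_A>0$ and all $x,y$. It is *hemicontinuous* if $\langle A(x+ty),v\rangle\to\langle Ax,v\rangle$ as $t\to0^+$ for all $x,y,v$.

**Definition 1.2.** For $s\ge2$, the *generalized duality mapping* $U^s:X\to X^*$ satisfies $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$. If these relations do not determine it uniquely, any fixed selection may be used.

As in [4], we assume that for some $m_s>0$

$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_s\|x-y\|^s,\quad\forall x,y\in X. \tag{3}$$

## 2 Main result

Put

$$H(x)=\tfrac1s\|x-x_*\|^s,\qquad Jx=U^s(x-x_*),\qquad c=2^{-s}m_s .$$

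**Lemma 2.1.** *Assume* **(C1)**–**(C3)** *and* (3). *There is a constant $K$, depending only on $M$, $s$ and $\|x_*\|$, such that every solution $x$ of* (2) *satisfies, for all $y\in X$,*

$$\langle Ax-f,x-y\rangle+\varphi(x)-\varphi(y)+\alpha\big[H(x)-H(y)+c\|x-y\|^s\big]\le K\eta\,\big[1+H(x)+H(y)\big]. \tag{4}$$

**Proof.** For all $u,v\in X$, Young's inequality gives

$$\langle Ju,v-u\rangle\le\|u-x_*\|^{s-1}\|v-x_*\|-\|u-x_*\|^s\le H(v)-H(u). \tag{5}$$

Apply this on the two halves of the segment from $x$ to $y$, whose midpoint is $w$. Since $y-w=w-x$, condition (3) yields

$$H(y)-H(x)\ge\langle Jw,y-w\rangle+\langle Jx,w-x\rangle\ge\langle Jx,y-x\rangle+c\|x-y\|^s.$$

Thus the bracket multiplying $\alpha$ in (4) is at most $\langle Jx,x-y\rangle$. By (2), **(C1)**–**(C3)** and $h\le\mu$, the left side of (4) is therefore at most

$$\big[\delta+2\mu g(\|x\|)\big]\|x-y\|+\varepsilon\big[d(\|x\|)+d(\|y\|)\big].$$

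Each of $1$, $\|x\|$, $\|y\|$, $\|x-y\|$ is at most $R=1+\|x_*\|+\|x-x_*\|+\|y-x_*\|$. So the last expression is at most $(1+4M)\eta R^s$, and $R^s$ is bounded by a constant multiple of $1+H(x)+H(y)$. □

Inequality (2) may have many solutions. The results below hold for every choice of them.

**Theorem 2.1.** *Let $X$ be a real Banach space satisfying* (3). *Let $A$ be monotone and hemicontinuous, let $\varphi$ be convex and lower semicontinuous, and assume $S_0\neq\emptyset$ and* **(C1)**–**(C3)**. *If*

$$\alpha\to0,\qquad \frac{\mu+\delta+\varepsilon}{\alpha}\to0, \tag{6}$$

*then the solutions $x_\alpha^\tau$ of* (2) *converge strongly to the unique point $x_0$ of $S_0$ nearest to $x_*$.*

**Proof.** Take any sequence of parameters satisfying (6), with solutions $x_n$, and put $\theta_n=\eta_n/\alpha_n\to0$.

Let $z\in S_0$. Add (4) for $(x,y)=(x_n,z)$ to the inequality $\langle Az-f,z-x_n\rangle+\varphi(z)-\varphi(x_n)\le0$ given by (1). The terms with $f$ and $\varphi$ cancel, and those with $A$ have a non-negative sum. Hence

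$$H(x_n)+c\|x_n-z\|^s\le H(z)+K\theta_n\big[1+H(x_n)+H(z)\big]. \tag{7}$$

Since $\theta_n\to0$, the sequence $H(x_n)$ is bounded.

In the same way, adding (4) for $(x_n,x_k)$ and for $(x_k,x_n)$ gives

$$(\alpha_n-\alpha_k)\big[H(x_n)-H(x_k)\big]+c(\alpha_n+\alpha_k)\|x_n-x_k\|^s\le C(\eta_n+\eta_k), \tag{8}$$

with $C$ independent of $n$ and $k$. Dividing by $\alpha_n+\alpha_k$, we get

$$c\|x_n-x_k\|^s\le|H(x_n)-H(x_k)|+C(\theta_n+\theta_k).$$

So a subsequence along which $H(x_n)$ tends to its lower limit is a Cauchy sequence. Call its limit $x_0$. Then $H(x_0)=\liminf_n H(x_n)$.

This limit solves (1). Indeed, by monotonicity we may replace $Ax$ by $Ay$ in (4). Passing to the limit along the subsequence, with $\varphi$ lower semicontinuous, we find

$$\langle Ay-f,x_0-y\rangle+\varphi(x_0)-\varphi(y)\le0,\quad\forall y\in X.$$

For $y=x_0+t(v-x_0)$ with $v\in X$ and $0<t<1$, convexity of $\varphi$ and division by $t$ give $\langle Ay-f,x_0-v\rangle+\varphi(x_0)-\varphi(v)\le0$. Letting $t\to0^+$ shows that $x_0\in S_0$.

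Finally, take the upper limit in (7) along the whole sequence:

$$H(x_0)+c\limsup_n\|x_n-z\|^s\le H(z),\quad\forall z\in S_0.$$

The choice $z=x_0$ gives $x_n\to x_0$. Every other $z\in S_0$ then has $H(z)>H(x_0)$, so $x_0$ is the unique point of $S_0$ nearest to $x_*$. □

This proves Theorem 2.1 of [4] in full. We turn to the a posteriori choice of $\alpha$ used there. It is a generalized discrepancy principle (cf. [12]), which asks that $\alpha$ and $x_\alpha^\tau$ satisfy

$$\rho:=\alpha\big(c_0+\|x_\alpha^\tau-x_*\|^{s-1}\big)=\eta^p\alpha^{-q},\qquad c_0>0,\quad 0<p<q. \tag{9}$$

We take such pairs as given and do not discuss their existence.

**Theorem 2.2.** *Keep the assumptions of Theorem 2.1 other than* (6). *Let $\eta\to0$, let* (9) *hold, and suppose that $\rho$ stays bounded. Then* (6) *holds, $x_\alpha^\tau\to x_0$, and $\alpha\asymp\eta^{p/(1+q)}$.*

**Proof.** By (9), $c_0\alpha^{1+q}\le\eta^p$, so $\alpha\to0$. Also $(\eta/\alpha)^p=\rho\,\alpha^{q-p}\to0$. Theorem 2.1 now gives $x_\alpha^\tau\to x_0$, and therefore $\eta^p\alpha^{-1-q}\to c_0+\|x_0-x_*\|^{s-1}>0$. □

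**Theorem 2.3.** *In addition to the assumptions of Theorem 2.1, suppose that*

*(i) $A$ is inverse-strongly monotone;*

*(ii) $A$ is Fréchet differentiable at $x_0$ and, for some $\tilde\tau\ge0$ and all $x$ near $x_0$,*
$$\|Ax-Ax_0-A'(x_0)(x-x_0)\|\le\tilde\tau\|Ax-Ax_0\|;$$

*(iii) $U^s(x_0-x_*)=A'(x_0)^*\omega$ for some $\omega\in X$.*

*Then*

$$\|x_\alpha^\tau-x_0\|^s=O(\eta/\alpha+\alpha). \tag{10}$$

*In particular, if $\alpha$ is chosen as in Theorem 2.2, then*

$$\|x_\alpha^\tau-x_0\|=O(\eta^{\kappa}),\qquad\kappa=\frac{\min\{1+q-p,\;p\}}{s(1+q)}.$$

**Proof.** Write $x=x_\alpha^\tau$, $r=\|Ax-Ax_0\|$ and $L=(1+\tilde\tau)\|\omega\|$. Since $x\to x_0$, condition (ii) eventually applies. Together with (5) and (iii) it gives

$$H(x_0)-H(x)\le\langle Jx_0,x_0-x\rangle=\langle A'(x_0)(x_0-x),\omega\rangle\le Lr.$$

Repeat the derivation of (7) with $z=x_0$, but keep the term $\langle Ax-Ax_0,x-x_0\rangle\ge m_Ar^2$. This gives

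$$c\alpha\|x-x_0\|^s\le O(\eta)+\alpha Lr-m_Ar^2\le O(\eta)+\frac{\alpha^2L^2}{4m_A},$$

which is (10). The last assertion follows from $\alpha\asymp\eta^{p/(1+q)}$. □

**Remark 2.1.** Theorem 2.1 also covers a proper $\varphi$ that takes the value $+\infty$, such as the indicator function of a closed convex set. It suffices that $\varphi_\varepsilon$ have the same effective domain and that **(C3)** hold on it. In the proof, $y$ and $v$ then range over that domain.

**Remark 2.2.** The boundedness of $\rho$ is not listed in Theorems 2.2 and 2.3 of [4], but it cannot be omitted when arbitrary solutions of (2) are allowed. Take $X=\mathbb R$, $s=2$, $x_*=0$ and $g(t)=t$, let all exact and approximate data be zero, and let $h=\delta=\varepsilon=\mu=\alpha$. Then $x_0=0$, conditions (i)–(iii) hold, and every $x$ solves (2). Equation (9) is satisfied when $|x|=3^p\alpha^{p-q-1}-c_0$, which tends to infinity.

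The condition does hold for the regularized solutions constructed in [4, Lemma 2.1], and hence whenever (2) is uniquely solvable in the setting of [4]. Those solutions satisfy (2) with $A$ in place of $A_h$ and with right side $0$, and the functionals $\varphi_\varepsilon$ have a common Lipschitz constant $C_0$. Taking $y=x_*$ and using monotonicity gives

$$\alpha\|x_\alpha^\tau-x_*\|^{s-1}\le\|Ax_*-f\|+\delta+C_0 .$$

**Remark 2.3.** For the a priori choice $\alpha\asymp\eta^\gamma$ with $0<\gamma<1$, estimate (10) gives the exponent $\min\{1-\gamma,\gamma\}/s$. The exponents in [4] have $\gamma/2$ in place of the second entry here, and $p/2$ in place of the second entry in $\kappa$. Condition (ii) is the tangential cone condition of [13]. The gain comes from keeping the term $m_Ar^2$, as Plato and Hofmann [14] do in Hilbert space. For an exact operator, and under somewhat different hypotheses, they obtain the faster rate $O(\delta^{1/3})$. We do not claim that (10) is optimal.
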